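# A Universality Theorem for Linear Systems of Set Relations and an Application to Convex Set Optimization

Claude

*Autonomous unpublished manuscript*

We study finite systems of rational linear inequalities whose unknowns are compact convex subsets of a cube in $\mathbb R^n$, $n\ge2$, compared by a set less relation of the cone $\mathbb R^n_+$. The projections of their solution sets are shown to be exactly the families of sets that are convex and effectively closed in the Hausdorff metric. Equivalently, every recursively enumerable list of rational linear inequalities between support values is the dual side of a theorem of the alternative for a finite system. As an application, one fixed system, with a planar convex set as a parameter, describes every closed convex family of compact convex subsets of the cube.

**Keywords:** Set optimization, set relation, theorem of the alternative, representability, computability.

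**2020 Mathematics Subject Classification:** 90C29, 49J53, 52A20, 03D78.

## 1. Introduction

Set optimization compares sets instead of vectors, most often through the six relations of Kuroiwa, Tanaka and Ha [9]. A single relation involves infinitely many points. The scalarization functions of [10], built on the functional of [4], reduce it to one number, and Ogata [14] gave weak conditions under which the sign of this number decides the relation.

One aim of that work is a set-valued form of Gordan's theorem [5]. For vectors, Gordan's theorem and its inhomogeneous versions tell us exactly what linear inequalities can express. A rational system in $(x,y)$ is solvable in $y$ if and only if $x$ passes finitely many rational linear tests, so the projections of solution sets are the rational polyhedra. Jeyakumar [8], Li [11] and Ogata [14] extended the alternative to broad classes of vector-valued and set-valued maps. These extensions do not tell us what replaces polyhedra when the unknowns are themselves sets.

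We answer this question for compact convex unknowns in a cube of $\mathbb R^n$, $n\ge2$, ordered by $\mathbb R^n_+$. A projection of the solution set of a finite rational system must be convex under Minkowski combinations. It must also be effectively closed, which means that an algorithm can list open balls exhausting its complement. Theorem 3.6 shows that **there is no other restriction**. For instance, "$X$ is the Euclidean unit ball" and "$X$ has volume at least one" can each be written exactly with finitely many linear set inequalities and auxiliary sets in the same dimension. With one additional criterion, and rational polytopes as constants, Minkowski sums and nonnegative scalar multiples suffice.

Systems with convex sets as unknowns describe the Pareto sets of stochastic games [3]. Brenguier and Forejt [2] proved that these sets are polyhedral for stopping games with two objectives. Basu et al. [1] study smallest solutions of another class of inequalities over convex sets. Our theorem is closer in form to the Davis–Putnam–Robinson–Matiyasevich theorem on Diophantine sets [12], to Hochman's theorem on subshifts [6], and especially to the results of Jeż and Okhotin [7] on equations over sets of natural numbers. In contrast to those settings, our solution sets are convex, and the constraints have to read a continuum of support values exactly. We borrow Minsky's counter machines and his encoding of counters by prime powers [13], as well as the lattice of differences of support functions [15].

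As an application, we obtain a statement that involves no computability. For a given dimension $n\ge2$ and number of sets, a single system with one parameter set describes all closed convex families in the cube. We also show that one convex hull inclusion removes the convexity assumption from the main theorem.

Section 2 fixes notation and recalls standard tools. Section 3 proves the main theorem and the resulting theorem of the alternative. Section 4 contains the applications.

## 2. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, let $\|\cdot\|$ be the maximum norm, and put $B^n=[-1,1]^n$, $C=\mathbb R^n_+$ and $k=(1,\dots,1)$. We write $\mathcal K^n$ for the space of nonempty compact convex subsets of $\mathbb R^n$ with the Hausdorff metric. The support function of $X\in\mathcal K^n$ is $h_X(w)=\max_{x\in X}\langle w,x\rangle$. It satisfies $h_{X+Y}=h_X+h_Y$ and $h_{MX}(w)=h_X(M^{\mathsf T}w)$; see [17]. We abbreviate "recursively enumerable" to r.e.

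**Definition 2.1.** ([9, 10]) For $X,Y\in\mathcal K^n$,
$$X\preceq^{(3)}_CY\iff Y\subset X+C,\qquad X\preceq^{(5)}_CY\iff X\subset Y-C .$$
The relations of types (1), (2), (4), (6) require $x\le y$ for $x\in X$, $y\in Y$ under the quantifiers $\forall x\forall y$, $\exists x\forall y$, $\exists y\forall x$, $\exists x\exists y$, respectively. The scalarization function of type (5) is
$$Z(X,Y)=\inf\{t\mid X\preceq^{(5)}_CY+tk\}=\max_{x\in X}\min_{y\in Y}\max_i\,(x_i-y_i).$$

We write $\preceq$ for $\preceq^{(5)}_C$ in every dimension. Since $X\preceq Y$ is equivalent to $-Y\preceq^{(3)}_C-X$, our results pass to type (3) by a change of signs. By [14, Proposition 2.9] and the separation theorem,
$$X\preceq Y\iff Z(X,Y)\le0\iff h_X\le h_Y\ \text{ on }\mathbb R^n_+. \tag{2.1}$$
The function $Z$ is $1$-Lipschitz in each argument. On rational polytopes it is computed by finitely many linear programs [19].

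**Definition 2.2.** A *linear expression* in unknowns $X_1,X_2,\dots\in\mathcal K^n$ is a finite sum
$$A+\sum_l M_lX_{j_l},$$
where $A$ is a nonempty rational polytope and the $M_l$ are rational $n\times n$ matrices. An unknown may occur several times. A *linear system* consists of finitely many inequalities $E\preceq E'$ between linear expressions, together with an integer $\rho\ge1$. A *solution* is a tuple of members of $\mathcal K^n$, contained in $\rho B^n$, that satisfies the inequalities. Expressions and systems are *scalar* if all their matrices are nonnegative multiples of the identity.

Let $\mathcal X_N$ be the compact space of tuples $\mathbf X=(X_1,\dots,X_N)$ of members of $\mathcal K^n$ contained in $B^n$, with the maximum of the Hausdorff distances. A system *represents* the family of those $\mathbf X\in\mathcal X_N$ that extend to a solution. We call $X_1,\dots,X_N$ the *inputs* and the other unknowns *auxiliary*. The condition $X\subset B^n$ is itself linear, since it says $\pm X\preceq\{k\}$.

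**Definition 2.3.** A family $\mathcal F\subset\mathcal X_N$ is *convex* if $(1-t)\mathbf X+t\mathbf X'\in\mathcal F$ for all $\mathbf X,\mathbf X'\in\mathcal F$ and $t\in[0,1]$. It is *effectively closed* if its complement is the union of an r.e. list of open balls with rational radii, centered at tuples of rational polytopes. A *test* is a function
$$L(\mathbf X)=c_0+\sum_l c_l\,h_{X_{j_l}}(w_l)$$
with finitely many rational coefficients $c_l$ and rational *weights* $w_l\in\mathbb R^n$.

The next lemma is standard in computable analysis (cf. [18]).

**Lemma 2.4.** *Let $\psi_e:\mathcal X_N\to\mathbb R$, $e\in\mathbb N$. Suppose that from $e$ one can compute a Lipschitz constant $K_e$ of $\psi_e$, and approximate $\psi_e$ to any precision at tuples of rational polytopes.*

(a) *The family $\{\mathbf X\mid\psi_e(\mathbf X)\le0\text{ for all }e\}$ is effectively closed.*

(b) *If $\mathcal F$ is effectively closed, then $\{e\mid\psi_e<0\text{ on }\mathcal F\}$ is r.e.*

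*Proof.* (a) List the balls with center $\mathbf A$ and radius $\delta$ such that $\psi_e(\mathbf A)>K_e\delta$ for some $e$.

(b) The tuples of polytopes with vertices in $B^n\cap m^{-1}\mathbb Z^n$ form a finite $1/m$-net. Accept $e$ if, for some $m$, every $\mathbf A$ in this net satisfies one of two conditions:

- $\psi_e(\mathbf A)<-K_e/m$;
- one of the first $m$ balls listed for $\mathcal F$, of radius $\delta$ say, has its center at distance less than $\delta-1/m$ from $\mathbf A$.

Acceptance is semidecidable and implies $\psi_e<0$ on $\mathcal F$. If $e$ is not accepted, choose a violating $\mathbf A_m$ for each $m$. A cluster point of this sequence lies in none of the balls and satisfies $\psi_e\ge0$. □

**Lemma 2.5.** *Let $W\subset\mathbb Q^n$ be an r.e. set whose positive multiples are dense in $\mathbb R^n$. Let $\mathcal F\subset\mathcal X_N$ be closed and convex, and let $\mathcal L$ consist of the tests with weights in $W$ that are negative on $\mathcal F$. Then*
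$$\mathcal F=\{\mathbf X\in\mathcal X_N\mid L(\mathbf X)\le0\text{ for all }L\in\mathcal L\}.$$
*If $\mathcal F$ is effectively closed, then $\mathcal L$ is r.e.*

*Proof.* The map $\mathbf X\mapsto(h_{X_j}(w))_{j\le N,\,w\in W}$ is affine, injective, and continuous for the product topology. The image of $\mathcal F$ is therefore compact and convex. The image of any $\mathbf X\notin\mathcal F$ is strictly separated from it by a continuous affine functional. This functional involves finitely many coordinates, each bounded on $\mathcal X_N$, so its coefficients can be taken rational. The last assertion follows from Lemma 2.4(b). □

Let $\mathcal D$ be the vector space of functions $h_Y-h_{Y'}$ with $Y,Y'\in\mathcal K^n$, normed by
$$\|f\|_{\mathcal D}=\inf\{\rho>0\mid f=h_Y-h_{Y'},\ Y,Y'\subset\rho B^n\}.$$
Each $f\in\mathcal D$ is positively homogeneous and Lipschitz with constant $2n\|f\|_{\mathcal D}$.

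**Lemma 2.6.** (cf. [15]) *The space $\mathcal D$ is closed under maxima, linear substitutions and absolutely convergent series, and*
$$\|\max(f,g)\|_{\mathcal D}\le\|f\|_{\mathcal D}+\|g\|_{\mathcal D},\qquad \|f\circ M\|_{\mathcal D}\le\|M^{\mathsf T}\|\,\|f\|_{\mathcal D},\qquad \Big\|\sum_if_i\Big\|_{\mathcal D}\le\sum_i\|f_i\|_{\mathcal D}.$$

*Proof.* For maxima, use
$$\max(h_X-h_{X'},\,h_Y-h_{Y'})=h_{\operatorname{co}((X+Y')\cup(Y+X'))}-h_{X'+Y'}.$$
For substitutions, use $h_Y\circ M=h_{M^{\mathsf T}Y}$. Finally, if $Y_i\subset\rho_iB^n$ and $\sum\rho_i<\infty$, then $\sum h_{Y_i}$ is finite and sublinear. It is the support function of a subset of $(\sum\rho_i)B^n$. □

## 3. Main results

From now on $n\ge2$ and $d=n-1$. We write $w=(w_0,w')\in\mathbb R\times\mathbb R^d$. For $f\in\mathcal D$ and $x\in\mathbb R^d$, we abbreviate $f(1,x)$ to $f(x)$. Put $\mathbf 1=(1,\dots,1)\in\mathbb R^d$ and
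$$\Omega=[1,\infty)^d,\qquad\Gamma=[2,3]^d,\qquad\omega(x)=(x_1\cdots x_d)^{-3}.$$
If $x,x'\in\Omega$ and $\|x-x'\|\le1$, then $\omega(x')\le8^d\omega(x)$. We call $f$ *tame with constant $c$* if, for every $x\in\Omega$, we have $|f(x)|\le c\,\omega(x)$ and $f$ is $c\,\omega(x)$-Lipschitz on a neighborhood of $x$ in $\Omega$. Tameness is preserved by linear combinations and by multiplying a variable by a positive integer.

The construction has three parts. We copy a dense set of support values of the inputs to integer points of $\Omega$. A counter machine, whose configurations are encoded by integer points, evaluates the tests. The first lemma lets us impose an inequality at selected integer points only, although a set relation acts on a whole cone of weights.

For $p\in\Omega\cap\mathbb Z^d$, define the tent function
$$\tau_p(w)=\max(0,\ w_0-\|w'-w_0p\|).$$

**Lemma 3.1.** (a) *If $|b_p|\le\beta$ for all $p\in\Omega\cap\mathbb Z^d$, then $f=\sum_pb_p\,\omega(p)\tau_p$ belongs to $\mathcal D$, is tame, and satisfies $f(p)=b_p\omega(p)$. Its norm and tameness constant are bounded in terms of $d$ and $\beta$.*

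(b) *Let $S\subset\Omega$ consist of points whose coordinates are all odd integers, and put*
$$\sigma_S=\sum_{p\in(\Omega\cap\mathbb Z^d)\setminus S}\omega(p)\tau_p .$$
*If $f$ is tame with constant $c$ and $f\le0$ on $S$, then $f\le\Lambda\sigma_S$ on $\Omega$ for every $\Lambda\ge64^dc$.*

*Proof.* (a) By Lemma 2.6, $\|\tau_p\|_{\mathcal D}\le\|p\|\le p_1\cdots p_d$. Hence $\|f\|_{\mathcal D}\le\beta\sum_p(p_1\cdots p_d)^{-2}\le2^d\beta$. On $\Omega$, the function $\tau_p$ is $1$-Lipschitz with values in $[0,1]$. It equals $1$ at $p$ and vanishes at the other integer points. Near a point $x$, only the at most $3^d$ terms with $\|x-p\|\le1$ contribute. This proves (a).

(b) Let $x\in\Omega$, let $p\in\Omega$ be a nearest integer point, and put $\delta=\|x-p\|\le1/2$. If $p\notin S$, then $\sigma_S(x)\ge\omega(p)/2\ge8^{-d}\omega(x)/2$, whereas $f(x)\le c\,\omega(x)$.

If $p\in S$, then $f(x)\le f(x)-f(p)\le8^dc\,\omega(x)\delta$, so we may assume $\delta>0$. Choose $i$ with $|x_i-p_i|=\delta$, and obtain $p'$ by moving $p_i$ one unit in the direction of $x_i$. Then $p'\in\Omega$, and $p'\notin S$ because $p'_i$ is even. Also $\|x-p'\|=1-\delta$. Hence $\sigma_S(x)\ge\omega(p')\delta\ge8^{-d}\omega(x)\delta$. □

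For $a\in\mathbb N^d$, write $3^a=(3^{a_1},\dots,3^{a_d})$. Let $z(a)\in[1,4)^d$ be obtained by dividing each coordinate of $3^a$ by a power of $4$. Call $a$ *admissible* if $z(a)\in\Gamma$. Since $\log3/\log4$ is irrational, the points $z(a)$ with admissible $a$ are dense in $\Gamma$.

**Lemma 3.2.** *Let $g\in\mathcal D$ satisfy $|g|\le n$ on $\Gamma$, and consider the conditions*
$$f=g\ \text{ on }\Gamma,\qquad f(x_1,\dots,4x_i,\dots,x_d)=4^{-3}f(x)\quad(x\in\Omega,\ 1\le i\le d). \tag{3.1}$$

(a) *Every $f$ satisfying (3.1) has $f(3^a)/\omega(3^a)=g(z(a))/\omega(z(a))$ for all admissible $a$.*

(b) *Some tame $f\in\mathcal D$ satisfies (3.1), with norm and tameness constant bounded in terms of $n$ and $\|g\|_{\mathcal D}$.*

*Proof.* (a) The quotient $f/\omega$ is unchanged when a coordinate is multiplied by $4$.

(b) Put
$$\theta(w)=\max\big(0,\ \tfrac32w_0-\|w'-\tfrac52w_0\mathbf 1\|\big),\qquad \tilde g=\max(-n\theta,\ \min(g,n\theta)).$$
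On the hyperplane $w_0=1$, we have $\theta\ge1$ on $\Gamma$ and $\theta=0$ outside $(1,4)^d$. Thus $\tilde g=g$ on $\Gamma$, and $\tilde g=0$ outside $(1,4)^d$. Define
$$f(w)=\sum_{\kappa\in\mathbb N^d}\omega(4^\kappa)\,\tilde g(w_0,4^{-\kappa_1}w_1,\dots,4^{-\kappa_d}w_d).$$
The substitutions have norm $1$ and $\sum_\kappa\omega(4^\kappa)<\infty$, so Lemma 2.6 bounds $\|f\|_{\mathcal D}$. On the box $\prod_i[4^{\kappa_i},4^{\kappa_i+1}]$, only the term with index $\kappa$ can be nonzero, and $\omega(4^\kappa)\le64^d\omega(x)$ there. This gives both (3.1) and tameness. □

For $J\subset\{1,\dots,m\}$, let $\mathbb N^m_J=\{\nu\in\mathbb N^m\mid\nu_b=0\text{ for }b\in J\}$. A *local condition* on arrays $y_s:\mathbb N^m\to\mathbb R$ has the form
$$\sum_lc_l\,y_{s_l}(\nu+\eta_l)\le0\qquad\text{for all }\nu\in\mathbb N^m_J, \tag{3.2}$$
with finitely many $c_l\in\mathbb Q$ and $\eta_l\in\mathbb N^m$. An equation counts as two inequalities.

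**Lemma 3.3.** *Let $\mathcal L$ be an r.e. list of rational linear forms, each in finitely many of the variables $\xi_{r,a}$ $(0\le r\le R,\ a\in\mathbb N^d)$. There are $m\ge d$ and finitely many local conditions, on arrays $y_0,\dots,y_R$ and finitely many further arrays, with the following properties.*

(a) *If the conditions hold, then every form in $\mathcal L$ is nonpositive at $\xi_{r,a}=y_r(a,0,\dots,0)$.*

(b) *If $y_0,\dots,y_R$ are bounded in absolute value by $\beta$ and make every form nonpositive, then further arrays with the same bound can be chosen so that the conditions hold.*

*Proof.* Add the zero form to $\mathcal L$, and enumerate the list by a total recursive function $e\mapsto L_e$. By clearing denominators, repeating terms and padding with zeros, we can write a positive multiple of $L_e$ as the average of $2^{\ell(e)}$ terms $\varepsilon\xi_{r,a}$ with $\varepsilon\in\{-1,0,1\}$.

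Counter machines compute all recursive functions [13]. Hence there is a machine with $m\ge d$ counters and a fair coin that behaves as follows. Started in state $s_*$ with counters $(e,0,\dots,0)$, it computes this average and selects one of its terms by $\ell(e)$ coin tosses. If the term is $\varepsilon\xi_{r,a}$, it halts with counters $(a,0,\dots,0)$ in a state labeled $(\varepsilon,r)$.

Introduce an array $y_s$ for each state $s$, and let $1_b$ denote the $b$-th unit vector. Impose the following conditions, for all $\nu$ unless stated otherwise.

| Instruction at $s$ | Condition |
|---|---|
| increase counter $b$ and go to $s'$ | $y_s(\nu)=y_{s'}(\nu+1_b)$ |
| if counter $b$ is positive, decrease it and go to $s'$; otherwise go to $s''$ | $y_s(\nu+1_b)=y_{s'}(\nu)$; also $y_s(\nu)=y_{s''}(\nu)$ when $\nu_b=0$ |
| toss the coin and go to $s'$ or $s''$ | $2y_s(\nu)=y_{s'}(\nu)+y_{s''}(\nu)$ |
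| halt with label $(\varepsilon,r)$ | $y_s(\nu)=\varepsilon\,y_r(\nu)$ |

Finally, require $y_{s_*}(\nu)\le0$ when $\nu_2=\dots=\nu_m=0$.

The computation tree on input $e$ is finite. By induction from its leaves, the table forces $y_{s_*}(e,0,\dots,0)$ to be the chosen positive multiple of the value of $L_e$. This proves (a).

For (b), pay $\varepsilon y_r(\nu')$ to a run that halts with label $(\varepsilon,r)$ and counters $\nu'$, and pay $0$ to a run that never halts. Let $y_s(\nu)$ be the expected payment from the configuration $(s,\nu)$. These arrays are bounded by $\beta$, and conditioning on the first step gives the equations of the table. The final requirement holds because every $L_e$ is nonpositive. □

**Theorem 3.4.** *Let $n\ge2$, and let $\mathcal F\subset\mathcal X_N$ be convex and effectively closed. Then $\mathcal F$ is represented by a linear system in $\mathbb R^n$ with the following properties.*

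- *All constants are single points and all matrices are invertible.*
- *The matrices in front of auxiliary unknowns are entrywise nonnegative.*
- *If $\mathbf X\in\mathcal X_N$ and some auxiliary sets in $\mathcal K^n$ satisfy the inequalities, then $\mathbf X\in\mathcal F$, whether or not these sets obey the bound $\rho$.*

*Proof.* **Step 1: samples.** For each of the $2n$ facets of $B^n$, choose an invertible rational matrix $G$ that maps $\{1\}\times\Gamma$ onto it. One such map is $w\mapsto(w_0,2w'-5w_0\mathbf 1)$, and signed permutations give the others. Let $g_1,\dots,g_R$, where $R=2nN$, be the functions $h_{X_j}\circ G$, and let $g_0(w)=w_0$. For $\mathbf X\in\mathcal X_N$, these have uniformly bounded norms and satisfy $|g_r|\le n$ on $\Gamma$.

For admissible $a$, put
$$\xi_{r,a}=g_r(z(a))/\omega(z(a)).$$
If $r=0$, this is a positive rational constant. If $r\ge1$, it is the support value of an input at the weight $G(1,z(a))/\omega(z(a))$. These weights form a set $W$ as in Lemma 2.5. Hence there is an r.e. list $\mathcal L$ of rational linear forms in the $\xi_{r,a}$, with $a$ admissible, such that $\mathbf X\in\mathcal F$ exactly when all the forms are nonpositive. Apply Lemma 3.3 to $\mathcal L$.

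**Step 2: inequalities between functions.** Define diagonal maps $D_1,\dots,D_m$ of $\mathbb R^d$. For $b\le d$, the map $D_b$ multiplies $x_b$ by $3$. For $b>d$, it multiplies $x_1$ by a prime $q_b\ge5$, the primes being distinct. Put
$$D^\nu=\prod_bD_b^{\nu_b},\qquad x(\nu)=D^\nu\mathbf 1,\qquad S_J=\{x(\nu)\mid\nu\in\mathbb N^m_J\}.$$
The points $x(\nu)$ are distinct and have odd coordinates. Moreover, $x(a,0,\dots,0)=3^a$ and $\omega(D^\eta x)=\omega(x(\eta))\,\omega(x)$.

Introduce an unknown $f_s\in\mathcal D$ for each array, including $y_0,\dots,y_R$, and an unknown $\sigma_J\in\mathcal D$ for each $J$. Let $\Lambda$ be a positive integer, to be fixed in Step 4. Impose (3.1) on each pair $(f_r,g_r)$. For all $x\in\Omega$, impose
$$\sigma_J(x)\le\Lambda\sum_{i=1}^d(x_i-1),\qquad \sigma_J(D_bx)\le\Lambda\sigma_J(x)\quad(b\notin J), \tag{3.3}$$
and, for each local condition (3.2),
$$\sum_l\frac{c_l}{\omega(x(\eta_l))}\,f_{s_l}(D^{\eta_l}x)\le\Lambda\sigma_J(x). \tag{3.4}$$
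If we put
$$y_s(\nu)=f_s(x(\nu))/\omega(x(\nu)), \tag{3.5}$$
then the left side of (3.4) at $x(\nu)$ equals $\omega(x(\nu))$ times the left side of (3.2).

**Step 3: solvability implies $\mathbf X\in\mathcal F$.** By (3.3), $\sigma_J(\mathbf 1)\le0$, and by induction $\sigma_J\le0$ on $S_J$. Thus (3.4) shows that the arrays (3.5) satisfy all the local conditions. By Lemma 3.2(a), $y_r(a,0,\dots,0)=\xi_{r,a}$ for admissible $a$. Lemma 3.3(a) now gives $\mathbf X\in\mathcal F$. No bound on the unknown functions was used.

**Step 4: $\mathbf X\in\mathcal F$ implies solvability.** All constants in this step are independent of $\mathbf X$. Take $f_0,\dots,f_R$ from Lemma 3.2(b), and define $y_0,\dots,y_R$ by (3.5). These arrays are bounded by tameness, and they make the forms in $\mathcal L$ nonpositive by Lemma 3.2(a). Extend them by Lemma 3.3(b). For each further array, and for each $J$, put
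$$f_s=\sum_\nu y_s(\nu)\,\omega(x(\nu))\,\tau_{x(\nu)},\qquad\sigma_J=\sigma_{S_J}.$$
By Lemma 3.1(a), these functions have bounded norms and tameness constants, and (3.5) holds for every $s$.

The left side of (3.4) is tame and nonpositive on $S_J$. So is $\sigma_J\circ D_b$ for $b\notin J$, because $D_bS_J\subset S_J$ and $\sigma_J$ vanishes on $S_J$. Lemma 3.1(b) gives (3.4) and the second inequality of (3.3) for all large $\Lambda$. The first inequality of (3.3) holds for large $\Lambda$ because $\sigma_J$ is Lipschitz and $\sigma_J(\mathbf 1)=0$. Fix such a $\Lambda$, and an integer $\rho\ge1$ larger than the bounds on the norms.

**Step 5: inequalities between sets.** Write every unknown function as $h_Y-h_{Y'}$ with two auxiliary sets. Homogenize the inequalities, so that the affine term in (3.3) becomes linear. By homogeneity and continuity, each inequality is equivalent to the same inequality on the closed cone generated by $\{1\}\times\Omega$ or by $\{1\}\times\Gamma$.

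The first cone is simplicial, and the second can be triangulated. So both are finite unions of cones $T\mathbb R^n_+$ with $T$ rational, nonnegative and invertible. Substitute $w=Tu$, delete zero terms, and move terms with negative coefficients to the other side. For $\lambda>0$ we have
$$\lambda h_Y(MTu)=h_{\lambda(MT)^{\mathsf T}Y}(u),$$
and a linear function is the support function of a point. By (2.1), we obtain finitely many inequalities $E\preceq E'$. The matrix $M$ is diagonal with positive diagonal for an auxiliary set, and is one of the matrices $G$ for an input. This gives the stated properties. □

We next remove the matrices, at the cost of one more criterion.

**Lemma 3.5.** *Let $P,Q$ be rational $(n+1)\times n$ matrices of rank $n$ with positive entries, and let $\rho>0$. There are finitely many scalar inequalities in $\mathbb R^{n+1}$, in unknowns $U,V,U_1,\dots,U_{2n}$, and an integer $\rho'$ with the following properties.*

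(a) *The inequalities imply $P^{\mathsf T}U\preceq Q^{\mathsf T}V$.*

(b) *If $U,V\subset\rho B^{n+1}$ and $P^{\mathsf T}U\preceq Q^{\mathsf T}V$, then the inequalities hold for some $U_1,\dots,U_{2n}\subset\rho'B^{n+1}$.*

*Proof.* Choose a rational $\varepsilon>0$ with $\varepsilon Q<P$ entrywise. Let $v_0,\dots,v_{n-1}$ be the columns of $P$, and $v_{2n},\dots,v_{3n-1}$ those of $\varepsilon Q$. Choose rational $v_n,\dots,v_{2n-1}$ such that $v_i>v_{i+n}$ for $0\le i<2n$, and such that any $n+1$ consecutive vectors are linearly independent. This is possible. The first requirement defines a nonempty open set. No $n+1$ consecutive vectors include columns of both matrices, so each determinant is a nonzero polynomial in the vectors being chosen.

For a list of vectors, let $K(\cdots)$ be the polytope of all $x\in\rho'B^{n+1}$ with $\langle v,x\rangle\le0$ for each listed $v$. Put $U_0=U$ and $U_{2n+1}=\varepsilon^{-1}V$. The inequalities are
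$$U_i\preceq U_{i+1}+K(v_i,\dots,v_{i+n-1})\qquad(0\le i\le2n), \tag{3.6}$$
$$U_i\preceq K(v_{i-1}-v_{i+n-1})\qquad(1\le i\le2n). \tag{3.7}$$
For $u=(u_0,\dots,u_{n-1})\in\mathbb R^n_+$, put $w^i=\sum_{l=i}^{i+n-1}u_{l\bmod n}\,v_l\ge0$. Then $w^0=Pu$ and $w^{2n}=\varepsilon Qu$. The difference $w^{i-1}-w^i$ is a nonnegative multiple of the positive vector $v_{i-1}-v_{i+n-1}$.

(a) Inequality (3.6) gives $h_{U_i}(w^i)\le h_{U_{i+1}}(w^i)$. Inequality (3.7) gives $h_{U_i}(w^{i-1}-w^i)\le0$, so $h_{U_i}(w^{i-1})\le h_{U_i}(w^i)$ by subadditivity. Chaining these inequalities yields $h_U(Pu)\le h_V(Qu)$, and (2.1) applies.

(b) For $1\le i\le2n$, linear independence provides a linear map $T_i$ such that
$$\langle v_l,T_ix\rangle=\langle v_l,x\rangle\quad(i\le l<i+n),\qquad\langle v_{i-1},T_ix\rangle=\langle v_{i+n-1},x\rangle .$$
Put $U_i=T_iU_{i+1}$ for $i=2n,\dots,1$. Choose $\rho'$, independently of $U$ and $V$, so that $U_0,\dots,U_{2n+1}\subset\frac12\rho'B^{n+1}$. For $x\in U_{i+1}$, the point $T_ix-x$ lies in the polytope of (3.6), and $T_ix$ lies in that of (3.7). So these inequalities hold for $i\ge1$.

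Furthermore, $\langle w^{i-1},T_ix\rangle=\langle w^i,x\rangle$. Hence $h_{U_1}(Pu)=h_V(Qu)\ge h_U(Pu)$ for all $u\ge0$. By (2.1), each $x\in U$ has some $y\in U_1$ with $P^{\mathsf T}(x-y)\le0$. This gives (3.6) for $i=0$. □

Define $\iota:\mathbb R^n\to\mathbb R^{n+1}$ by $\iota x=(x,-\sum_ix_i)$.

**Theorem 3.6.** (Universality) *Let $n\ge2$. For $\mathcal F\subset\mathcal X_N$, the following are equivalent.*

(a) *$\mathcal F$ is convex and effectively closed.*

(b) *There is an r.e. list $\mathcal L$ of tests with $\mathcal F=\{\mathbf X\in\mathcal X_N\mid L(\mathbf X)\le0\text{ for all }L\in\mathcal L\}$.*

(c) *$\mathcal F$ is represented by a linear system in $\mathbb R^n$.*

(d) *There is a scalar linear system in $\mathbb R^{n+1}$ such that $\mathbf X\in\mathcal X_N$ belongs to $\mathcal F$ if and only if $(\iota X_1,\dots,\iota X_N)$ extends to a solution.*

*Proof.* Tests are affine, so (a) and (b) are equivalent by Lemmas 2.4(a) and 2.5. Theorem 3.4 gives (a)⇒(c).

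Assume (c) or (d). Linear expressions commute with Minkowski convex combinations, and $\preceq$ is preserved by them. So $\mathcal F$ is convex. Let $E_i\preceq E_i'$ be the inequalities, with $\mathbf X$ or $\iota\mathbf X$ as inputs, and put
$$\psi(\mathbf X)=\min_{\mathbf Y}\ \max_iZ(E_i,E_i'),$$
where $\mathbf Y$ ranges over the compact space of auxiliary tuples obeying the bound. By (2.1), $\mathcal F=\{\psi\le0\}$. The inner maximum has a computable Lipschitz constant and is computable on rational polytopes. Minimizing over finite nets therefore approximates $\psi$ to any precision. Lemma 2.4(a) gives (a).

It remains to prove (a)⇒(d). Take the system of Theorem 3.4, and replace each of its unknowns $X_j$, input or auxiliary, by an unknown $\tilde X_j\in\mathcal K^{n+1}$. Let $O$ be the $(n+1)\times n$ matrix of ones, and put $P=\binom{I}{0}+O$. Then $O^{\mathsf T}\iota=0$ and $P^{\mathsf T}\iota=I$.

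For each term $MX_j$, put $Q=PM^{\mathsf T}+tO$. If $X_j$ is auxiliary, take $t=0$; then $Q$ is positive because $M$ is nonnegative and invertible. If $X_j$ is an input, take an integer $t$ so large that $Q$ is positive. In both cases $Q^{\mathsf T}\iota=M$, so $Q$ has rank $n$. Since the inputs lie in $\iota\mathbb R^n$, in both cases
$$Q^{\mathsf T}\tilde X_j=MP^{\mathsf T}\tilde X_j. \tag{3.8}$$

Introduce an unknown $U$ for this term, and use Lemma 3.5 twice to impose
$$P^{\mathsf T}U\preceq Q^{\mathsf T}\tilde X_j\preceq P^{\mathsf T}U .$$
For each inequality $E\preceq E'$, form scalar expressions $\tilde E,\tilde E'$ by replacing each term by its unknown $U$ and each constant $A$ by $\iota A$. Use Lemma 3.5 again to impose $P^{\mathsf T}\tilde E\preceq P^{\mathsf T}\tilde E'$.

Suppose that the new inequalities hold with inputs $\iota\mathbf X$. By (3.8), (2.1) and Lemma 3.5(a), the sets $P^{\mathsf T}\tilde X_j$ satisfy the old inequalities. The last property in Theorem 3.4 then gives $\mathbf X\in\mathcal F$. Conversely, given a solution of the old system, take $\tilde X_j=\iota X_j$ and $U=\iota MX_j$. These sets are uniformly bounded, so Lemma 3.5(b) supplies the remaining sets with a uniform bound. □

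The equivalence of (b) and (c) determines which theorems of the alternative occur for linear systems of sets.

**Corollary 3.7.** (Gordan-type theorem of the alternative) *Let $n\ge2$. For every linear system in $\mathbb R^n$ with $N$ inputs, there is an r.e. list $\mathcal L$ of tests such that, for each $\mathbf X\in\mathcal X_N$, exactly one of the following holds:*

(i) *$\mathbf X$ extends to a solution;*

(ii) *$L(\mathbf X)>0$ for some $L\in\mathcal L$.*

*Conversely, every r.e. list of tests arises in this way from a linear system.*

**Remark 3.8.** The hypotheses are sharp in three respects.

1. For $n=1$ the unknowns are intervals, and the represented families are polyhedral in the endpoints.

2. Types (1), (2), (4), (6) cannot replace types (3) and (5). In a solution of a system that uses only those four types, the existential quantifiers are witnessed by finitely many points of the unknown sets. Shrinking each set to a polytope that contains these points gives another solution. So the family consisting of the Euclidean ball is not represented.

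3. For $n=2$ the extra criterion in (d) is necessary. Given a solution of a scalar system in $\mathbb R^2$, take a finite symmetric set of directions containing the coordinate directions and the edge normals of the constants. Replace each unknown by the intersection of its supporting half-planes in these directions. The support values in these directions are unchanged, and all support functions become linear between consecutive directions. By (2.1), we obtain a solution in polygons, so the disc is not represented.

We do not know whether the extra criterion in (d) is necessary for $n\ge3$.

## 4. Application

In [14, Section 4], the perturbation sets of a multi-valued optimization problem are given polyhedra, and criteria for robust feasibility are evaluated by linear programming. Suppose instead that the sets are to be chosen, subject to finitely many linear set relations. We show that this model already contains every closed convex constraint on $\mathcal X_N$.

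For $e\in\mathbb N$, put $t_e=2^{-e}$ and $p_e=(t_e,t_e^2,0,\dots,0)$. Define a test on one set $H$ by
$$\delta_e(H)=4-4t_e^{-2}\,h_H(2t_e,-1,0,\dots,0).$$
For $I\subset\mathbb N$, let $H_I=\operatorname{co}(\{0\}\cup\{p_e\mid e\in I\})$, a compact planar subset of $B^n$. At the point $(t,t^2,0,\dots,0)$, the test $\delta_e$ takes the value $4(t-t_e)^2/t_e^2$. Therefore
$$\delta_e(H_I)=0\quad(e\in I),\qquad\delta_e(H_I)\ge1\quad(e\notin I). \tag{4.1}$$
If $I=\{i\}$, the same holds with $\{p_i\}$ in place of $H_I$. Call a test *normalized* if $|c_0|+\sum_l|c_l|\,\|w_l\|_1\le1$. Such a test is at most $1$ on $\mathcal X_N$.

**Theorem 4.1.** *For each $n\ge2$ and $N\ge1$, there is one linear system in $\mathbb R^n$, with inputs $(\mathbf X,H)\in\mathcal X_{N+1}$, such that the sections*
$$\mathcal F_H=\{\mathbf X\in\mathcal X_N\mid(\mathbf X,H)\text{ extends to a solution}\}$$
*are exactly the closed convex subfamilies of $\mathcal X_N$. Each of them is obtained with a planar set $H$. Each effectively closed one is obtained with $H$ a single rational point.*

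*Proof.* Let $\mathcal L_0,\mathcal L_1,\dots$ be a standard enumeration of all r.e. lists of normalized tests. The tests
$$L(\mathbf X)-\delta_e(H)\qquad(e\in\mathbb N,\ L\in\mathcal L_e)$$
form an r.e. list. By Theorem 3.6, a linear system represents the family they define. Its sections are closed and convex.

By (4.1), the section at $\{p_e\}$ is the family defined by $\mathcal L_e$. This yields all effectively closed convex families. The section at $H_I$ is defined by $\bigcup_{e\in I}\mathcal L_e$. Every set of normalized tests is such a union, since one-element lists are r.e. Lemma 2.5 completes the proof. □

It follows that every bounded convex lower semicontinuous function on $\mathcal X_N$ is, after rescaling, a marginal function of the scalarization $Z$.

**Corollary 4.2.** *Let $n\ge2$, and take the system of Theorem 4.1 for $N+1$ sets. For every convex lower semicontinuous $\phi:\mathcal X_N\to[0,1]$, there is a planar set $H$ such that, for all $\mathbf X\in\mathcal X_N$,*
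$$\phi(\mathbf X)=\min\{Z(T,\{0\})\mid T\in\mathcal X_1,\ (\mathbf X,T,H)\text{ extends to a solution}\}.$$

*Proof.* Apply Theorem 4.1 to the closed convex family $\{(\mathbf X,\{tk\})\mid\phi(\mathbf X)\le t\le1\}$, and note that $Z(\{tk\},\{0\})=t$. □

A set in $\mathcal K^n$ is *computable* if an algorithm approximates it to any precision by rational polytopes.

**Corollary 4.3.** *Let $n\ge2$. Each of the following subfamilies of $\mathcal X_1$ is represented by a linear system in $\mathbb R^n$:*

(a) *$\{X\}$, for any computable $X\subset B^n$, such as the Euclidean unit ball;*

(b) *$\{X\mid\operatorname{vol}X\ge1\}$;*

(c) *$\{\{s\}\mid s\in S\}$, for any compact convex semialgebraic set $S\subset B^n$ defined over $\mathbb Q$;*

(d) *a family for which membership of a given rational point is undecidable;*

(e) *a nonempty family with no computable member.*

*Proof.* We use Theorem 3.6. The families in (a) and (b) are effectively closed by Lemma 2.4(a), applied to the distance from $X$ and to $1-\operatorname{vol}$. The second is convex by the Brunn–Minkowski inequality [17].

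For (c), use the tests $h_X(w)+h_X(-w)$ for all rational $w$, and the tests $h_X(w)-c$ for all rational inequalities $\langle w,s\rangle\le c$ valid on $S$. Validity is decidable by Tarski's theorem.

For (d), let $I$ be r.e. and undecidable, and require $\delta_e(X)\ge1$ for $e\in I$. Then $\{p_e\}$ is a member if and only if $e\notin I$.

For (e), let $I,I'$ be disjoint, recursively inseparable r.e. sets. Require $\delta_e(X)\le0$ for $e\in I$ and $\delta_e(X)\ge1$ for $e\in I'$. The set $H_I$ is a member. For a computable member $X$, approximating $\delta_e(X)$ within $1/3$ would separate $I$ from $I'$ recursively. □

Part (c) contrasts with semidefinite programming, which does not represent all convex semialgebraic sets [16]. Part (d) shows that the exact procedures of [14, 19] cannot be extended to linear systems with unknown sets.

Finally, one nonlinear inclusion removes the convexity assumption on the family.

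**Theorem 4.4.** *Let $n\ge2$. A family $\mathcal F\subset\mathcal X_N$ is effectively closed if and only if it is represented by a linear system in $\mathbb R^n$ together with one inclusion $V\subset\operatorname{co}(H\cup H')$ between auxiliary unknowns.*

*Proof.* Suppose that $\mathcal F$ has such a representation. Include the one-sided Hausdorff distance from $V$ to $\operatorname{co}(H\cup H')$ in the maximum that defines $\psi$ in the proof of Theorem 3.6. The same argument shows that $\mathcal F$ is effectively closed.

Conversely, let $\mathcal F$ be effectively closed. Call a finite nonempty set of normalized tests a *clause* if its minimum is negative on $\mathcal F$. By Lemma 2.4(b), the clauses form an r.e. list. If $\mathbf X\notin\mathcal F$, then for each $\mathbf X'\in\mathcal F$ some normalized test is positive at $\mathbf X$ and negative at $\mathbf X'$. By compactness of $\mathcal F$, some clause has all its tests positive at $\mathbf X$. Hence $\mathbf X\in\mathcal F$ if and only if every clause contains a test that is nonpositive at $\mathbf X$.

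Number the occurrences of tests in the clauses consecutively as $L_0,L_1,\dots$, so that each clause is a finite block $\Delta$ of indices. Consider the conditions
$$L_e(\mathbf X)\le\delta_e(H),\qquad\delta_e(V)\le0,\qquad\sum_{e\in\Delta}\delta_e(H')\ge1,$$
for all $e$ and all clauses $\Delta$. By Theorem 3.6, a linear system represents the subfamily of $\mathcal X_{N+3}$ that they define. Add the linear conditions $H,H',V\subset B^n$ and the inclusion $V\subset\operatorname{co}(H\cup H')$.

In any solution, $\min(\delta_e(H),\delta_e(H'))\le\delta_e(V)\le0$ for all $e$. Each clause has an index $e$ with $\delta_e(H')>0$, and for this index $L_e(\mathbf X)\le\delta_e(H)\le0$. Thus $\mathbf X\in\mathcal F$.

If $\mathbf X\in\mathcal F$, let $I=\{e\mid L_e(\mathbf X)\le0\}$, which meets every clause. By (4.1), the sets $H=H_I$, $H'=H_{\mathbb N\setminus I}$ and $V=H_{\mathbb N}$ satisfy all the conditions. □
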